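# The Value of Hindsight in Parameterized Bandits with Auxiliary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with finitely many actions in which every reward comes with a list of auxiliary signals that are correlated with its noise. As data accumulate, the learner can fit control variate coefficients for more signals and use them to clean rewards observed long ago. We determine what this hindsight is worth. Let $v_q$ be the noise variance left by the first $q$ signals, and let $c>0$ be the Graves–Lai constant of the instance. To first order, the optimal regret is $c\max_{q\le T}v_q\log q$ with hindsight and $c\sum_{q\le T}v_q/q$ without it, up to additive terms $O(1)$ and $O((\log\log T)^2)$, respectively. Hence bounded regret can be guaranteed exactly when $v_q=O(1/\log q)$, and it requires hindsight unless some $v_q$ is zero. If the multiple correlation coefficient is $\rho$, hindsight lets the learner use $T^{1-\rho^2}$ signals with unknown covariance at no first-order cost, and this exponent is sharp.

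## 1 Introduction

In parameterized bandits (Lattimore and Szepesvári, 2020), a learner repeatedly selects an action and observes a noisy value of an unknown reward function. Much of the noise can often be explained afterwards. For example, a delivery platform keeps a detailed log of each order, from which it can compute as many signals as it wishes about why a rating was unusually high or low.

Verma, Dai, Shu, and Low (2023) call such signals *auxiliary feedback*. They use them as control variates to form *hybrid rewards*, reducing the noise variance by a factor close to $1-\rho^2$. Their estimator needs more than $q+2$ rounds to handle $q$ signals, and they advise keeping $q$ small.

Two features of their algorithm OFUL-AF motivate this paper. First, all actions share one coefficient vector, so it can be learned while playing the best action. Second, each new coefficient is applied to *all past rewards*. Thus an old observation of a bad action keeps improving although that action is no longer played, and a signal that could not be used when it was recorded becomes useful later. We ask:

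***How much regret does a learner save by revising its past rewards with signals that it could not yet use at the time?***

The answer has a geometric form. Plot the residual variance $v_q$ against $\log q$ for $q\le T$, and define
$$
\Lambda_T=\max_{1\le q\le T}v_q\log q,\qquad A_T=\sum_{q=1}^T\frac{v_q}{q}.
$$
These are the area of the *largest rectangle* under the curve and, up to an additive constant, the *whole area* under it. With hindsight, $\Lambda_T$ replaces the factor $\sigma^2\log T$ of the classical regret formula (Theorems 1 and 2). Without hindsight, $A_T$ replaces it (Theorems 3 and 4).

Our bounds hold at finite horizons, uniformly over the number of signals and their covariance. The upper bounds play each action twice in a row, which makes the fitted coefficient independent of the noise it corrects. The lower bound with hindsight uses a covariance under which, for every $n$, the first $n$ signals mask all later signals during the first $n$ rounds.

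### 1.1 Related work

**Auxiliary feedback:** Verma and Hanawal (2021) use control variates in unstructured bandits. Verma et al. (2023), the closest work, give upper bounds on instantaneous regret for a fixed number of signals. Ji et al. (2025) obtain the optimal $\log T$ coefficient for one surrogate with arm-specific covariances. Huang et al. (2026) correct the full history of a Gaussian process bandit using one signal, and analyze a version whose coefficient is fixed after a warm-up. Ma et al. (2026) study best-arm identification. Like them and Verma et al., we bound the residual variance through its chi-squared law. Some of these works allow infinite action sets or estimated auxiliary means, which we do not. We know of no earlier work that separates learning with and without hindsight, or that obtains the rate $\Lambda_T$.

**Instance-optimal regret:** The logarithmic lower bound and its change-of-measure proof are due to Lai and Robbins (1985) and Graves and Lai (1997). Lattimore and Szepesvári (2017) attain the optimal constant in linear bandits. We borrow their plan of following an estimated optimal allocation and falling back on UCB.

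**Bounded regret:** Regret can be bounded given knowledge of the optimal mean and the gap (Bubeck et al., 2013), structure linking the means (Lattimore and Munos, 2014), or free observations of other actions (Degenne et al., 2018). Our mechanism needs none of these.

**Regression:** Our noise model, an infinite ordered list of Gaussian regressors, is that of Breiman and Freedman (1983). Estimating noise from differences of observations is classical (Rice, 1984). Our masking construction is inspired by the use of the triangular group in covariance estimation (James and Stein, 1961).

## 2 Problem setting

The action set $\mathcal X\subset\mathbb R^d$ has $K$ elements, $2\le K<\infty$. The unknown reward function $f$ belongs to the space $\mathcal F$ of functions $x\mapsto x^\top\theta$ on $\mathcal X$. In round $t$, the learner selects $x_t$ and observes
$$
y_t=f(x_t)+e_t,\qquad w_{t,i}=g_i(x_t)+u_{t,i}\quad(1\le i\le Q).
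$$
The functions $g_i$ are known, so $u_{t,i}$ is observed. We allow $Q=\infty$; our algorithms read only finitely many signals by any given round.

The vectors $(e_t,u_t)$ are IID with an unknown centered Gaussian *noise law* $P$. The variance of $e_t$ is at most a known $\sigma^2$, and every finite set of signals has nonsingular covariance. The *profile* of $P$ is
$$
v_q=\operatorname{Var}(e_t\mid u_{t,1},\dots,u_{t,q})=(1-\rho_q^2)v_0,
$$
where $\rho_q$ is the multiple correlation coefficient of the reward with the first $q$ signals. We set $v_q=v_Q$ for $q>Q$.

Let $\Delta(x)=\max f-f(x)$. The regret is $\mathfrak R_T=\sum_{t\le T}\Delta(x_t)$.

**Definition 1 (Consistent policy).** A policy is *consistent* if $\sup_P\mathbb E_{f,P}[\mathfrak R_T]=o(T^a)$ for every $f\in\mathcal F$ and $a>0$. The supremum is over all noise laws, with any number of signals.

For example, UCB run on the rewards alone is consistent.

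For $\eta\in[0,\infty)^{\mathcal X}$, write $\|h\|_\eta^2=\sum_x\eta(x)h(x)^2$. Let $\mathcal F_x$ be the set of $h\in\mathcal F$ for which $x$ is not optimal. For $\psi\in\mathbb R^{\mathcal X}$, put
$$
D_\eta(\psi,x)=\inf_{h\in\mathcal F_x}\|\psi-h\|_\eta .
$$
This distance is 1-Lipschitz in $\psi$ for $\|\cdot\|_\eta$. Its square is nondecreasing, homogeneous and superadditive in $\eta$.

Except when verifying consistency, we assume that $f$ has a unique optimal action $x^\star$. Its Graves–Lai constant for unit noise variance is
$$
c=\inf\{\langle\eta,\Delta\rangle: D_\eta^2(f,x^\star)\ge2\}.
$$
It is finite because $D_{\mathbf 1}(f,x^\star)>0$. For unstructured $K$-armed bandits, $c=\sum_{x\ne x^\star}2/\Delta(x)$.

Throughout, $\varepsilon\in(0,1)$ is arbitrary. The letter $C$ denotes constants depending only on $\varepsilon,f,\mathcal X,\sigma$ and, in lower bounds, the policy. They never depend on $P$, $Q$ or $T$.

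## 3 Learning with hindsight

For the upper bounds we may assume $Q=\infty$, since the learner can append independent normal variables to a finite list.

### 3.1 Paired rounds as noise samples

A coefficient fitted to past rewards depends on their noise, so standard martingale bounds do not apply to revised hybrid rewards. We avoid this by playing in *pairs*. Pair $j$ uses one action $a_j$ in rounds $2j-1$ and $2j$. Let $\bar y_j,\bar e_j,\bar u_j$ be the averages over the pair, and define
$$
y_j'=(y_{2j}-y_{2j-1})/\sqrt2,\qquad u_j'=(u_{2j}-u_{2j-1})/\sqrt2 .
$$
Whatever the actions, the differences $(y_j',u_j')$ are IID with law $P$. Being Gaussian and uncorrelated with the averages, they are independent of the entire sequence $(\bar e_j,\bar u_j)_j$.

For $k\ge2$, let $n_k=2^{k-2}$ and $q_k=\lfloor n_k/k^2\rfloor$. Regress $y_j'$ on the first $q_k$ coordinates of $u_j'$ over $n_k<j\le2n_k$. Let $\hat\beta_k$ be the least squares coefficient, padded with zeros, and $\mathrm{RSS}_k$ the residual sum of squares. Set
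$$
\nu_k=\Big(1+\frac1k\Big)\frac{\mathrm{RSS}_k}{n_k-q_k}+\frac1{k^2}.
$$
Let $\tau_k$ be the variance of $e-u^\top\hat\beta_k$ for a fresh $(e,u)\sim P$, given $\hat\beta_k$.

**Lemma 1.** *With probability at least $1-C\exp(-2^{k/2})$,*
$$
\tau_k\le\nu_k\le(1+2/k)\,v_{q_k}+k^{-2}.\tag{1}
$$

All proofs are in the supplementary material.

### 3.2 Linear bandits with revised hybrid rewards

The algorithm explores in *stages*, whose content ignores the auxiliary feedback. Stage $i$ plays each action $x$ for $\lceil i\eta_i(x)\rceil$ pairs, with $\eta_1=\mathbf 1$. For $i\ge2$, let $\tilde f_i$ be the vector of average rewards in stage $i-1$, with maximizer $\tilde x_i$ and gaps $\tilde\Delta_i$. Then $\eta_i$ is the least-norm solution of the convex program
$$
\min\ \langle\eta,\tilde\Delta_i\rangle\quad\text{subject to}\quad \eta\in[i^{-1/4},i^{1/4}]^{\mathcal X},\quad D_\eta^2(\tilde f_i,\tilde x_i)\ge2 .
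$$
If the program is infeasible, $\eta_i=\mathbf 1$.

The auxiliary feedback decides *when* another stage is needed. In epoch $k$, every exploration pair $j$ played so far receives the hybrid reward and weight
$$
z_j=\bar y_j-\bar u_j^\top\hat\beta_k,\qquad \omega_j=2/\nu_k.\tag{2}
$$
Let $W(x)$ be the total weight of action $x$, and $\hat f(x)$ its weighted mean hybrid reward (zero if $W(x)=0$). A *test* certifies $x$ if
$$
D_W^2(\hat f,x)>r_k^2:=2k\log2+\sqrt k .
$$
The test *fails* if it certifies no action.

> **REVISE-AF**
>
> 1. **Input:** $\mathcal X$ and $\sigma^2$. Run stage 1, which forms epoch 1.
> 2. **For** epochs $k=2,3,\dots$:
>    - Compute $\hat\beta_k$ and $\nu_k$, recompute (2) for all exploration pairs, and test.
>    - While the test fails and fewer than $k$ stages have been run in total, run the next stage and test again.
>    - If an action is certified, play it for $2^k$ pairs. Otherwise, run a fresh copy of UCB on the averages $\bar y_j$ for $2^k$ pairs.

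**Theorem 1.** *REVISE-AF is consistent. For every noise law and every $T$,*
$$
\mathbb E[\mathfrak R_T]\le(c+\varepsilon)\Lambda_T+C .
$$

Around round $t$, the algorithm can use $q=t^{1-o(1)}$ signals. All its samples then have variance about $v_q$, so certification needs exploration of total cost about $c\,v_q\log q$. The same samples serve every epoch, so it pays only the largest of these costs. It needs no knowledge of the profile or the horizon.

### 3.3 A matching lower bound

**Theorem 2.** *Fix a consistent policy, a number of signals $Q\le\infty$, and a sequence $\sigma^2\ge v_0\ge v_1\ge\dots\ge0$ that is constant from index $Q$ on. Define $\Lambda_T$ from this sequence.*

1. *For every $T$, some noise law with profile exactly $v$ has $\mathbb E[\mathfrak R_T]\ge(c-\varepsilon)\Lambda_T-C$.*
2. *If $\Lambda_T\to\infty$, a single noise law with profile exactly $v$ has $\liminf_T\mathfrak R_T/\Lambda_T\ge c$ almost surely.*
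3. *For every $T$, the bound in part 1 also holds for a noise law whose profile is at most $v$ and whose signals $u_{t,i}$ are independent standard normal variables.*

The laws in parts 1 and 2 are badly conditioned. Part 3 shows that the worst-case rate is unchanged when the signals are known to have identity covariance. No such bound can hold for every law, since a policy could guess the true coefficient in advance.

## 4 Learning without hindsight

In round $t$, least squares cannot determine coefficients for more than $t$ signals. We now consider learners that keep from each round only the signals usable at that time.

**Definition 2 (Policy without hindsight).** A policy is *without hindsight* if its actions never depend on any $w_{t,i}$ with $i>t$.

Such a policy may process the retained data in any way. Our upper bound uses a stricter algorithm, **FREEZE-AF**, which differs from REVISE-AF in two respects:

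- The hybrid reward and weight (2) are computed once, in the epoch in which the pair is played, and never revised.
- Tests in epoch $k$ ignore pairs from epochs earlier than $k^{1/6}$, whose variance bounds are no longer reliable enough.

FREEZE-AF is without hindsight, because it reads $q_k$ signals only from pairs of index larger than $n_k$.

**Theorem 3.** *FREEZE-AF is consistent. For every noise law and every $T\ge16$,*
$$
\mathbb E[\mathfrak R_T]\le(c+\varepsilon)A_T+C(\log\log T)^2 .
$$

**Theorem 4.** *Consider a consistent policy without hindsight, which may even be told $P$. For every noise law and every $T$,*
$$
\mathbb E[\mathfrak R_T]\ge(c-\varepsilon)A_T-C .
$$
*Moreover, if $c>0$ and $v_q>0$ for all $q$, then $\mathbb E[\mathfrak R_T]\to\infty$.*

The information required by round $t$ grows like $\log t$. Without hindsight, its increment $1/t$ must be bought with samples of variance at least $v_t$, and these costs add up.

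**Remark 1.** The cutoff $t$ is not delicate. If round $t$ retains $m(t)<\infty$ signals, with $m$ nondecreasing, the proof gives Theorem 4 with $\sum_{t\le T}v_{m(t)}/t$ in place of $A_T$. For $m(t)=Mt$ with an integer $M\ge1$, this sum is at least $A_T-\sigma^2(1+\log M)$.

## 5 Examples

We compare the two rates analytically, assuming $c>0$.

**Regret vs. number of signals:** Let $Q=T^{\alpha+o(1)}$ with $\alpha\in[0,1]$. Consider the worst case over laws with $Q$ signals, reward variance $\sigma^2$ and multiple correlation coefficient $\rho>0$. The largest profile in this class equals $\sigma^2$ before index $Q$ and $(1-\rho^2)\sigma^2$ from then on. By Theorems 1–4, the optimal coefficient of $c\sigma^2\log T$ is
$$
\max\{\alpha,\,1-\rho^2\}\ \text{ with hindsight},\qquad 1-\rho^2+\alpha\rho^2\ \text{ without}.
$$
An unrestricted learner that knows the covariance has coefficient $1-\rho^2$. Hindsight matches it exactly when $\alpha\le1-\rho^2$. Without hindsight, it is matched only when $\alpha=0$.

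**Regret vs. decay of the profile:** For $Q=\infty$, the table gives the optimal regret divided by $c$, up to a factor $1+o(1)$.

| $v_q$ for large $q$ | With hindsight | Without hindsight |
|---|---|---|
| $v_q\to v_\infty>0$ | $v_\infty\log T$ | $v_\infty\log T$ |
| $(\log q)^{-b}$, $0<b<1$ | $(\log T)^{1-b}$ | $(\log T)^{1-b}/(1-b)$ |
| $(\log\log q)^2/\log q$ | $(\log\log T)^2$ | $(\log\log T)^3/3$ |

The last row has the largest possible order of $A_T/\Lambda_T$. Indeed, $v_q\le\Lambda_T/\log q$ gives $A_T\le\sigma^2+\Lambda_T(2+\log\log T)$ for $T\ge2$.

**Bounded regret:** By Theorem 1 and part 2 of Theorem 2, a consistent policy can have bounded expected regret for all laws with profile $v$ if and only if $v_q=O(1/\log q)$. This includes unstructured $K$-armed bandits. There, finitely many samples of each bad action suffice, because playing the best action keeps making those samples more precise. By Theorem 4, bounded regret is impossible without hindsight, however fast a positive profile decays.

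## 6 Conclusion

Revising past hybrid rewards reduces the optimal regret from the area under the profile to the largest rectangle beneath it. Our algorithms are designed to establish these limits, and their additive constants are large. Without hindsight, we have not determined the exact growth when $A_T=O((\log\log T)^2)$. Infinite action sets, estimated auxiliary functions, and learning a good order of the signals also remain open.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *JASA*, 1983.
- S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
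- R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: bounded vs. logarithmic regret. arXiv:1807.03558, 2018.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- W. Huang, Q. Feng, R. Zhu, and C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.
- W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
- W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
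- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- T. Ma, H. Qin, R. Zhu, and J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.
- J. Rice. Bandwidth choice for nonparametric regression. *Ann. Statist.*, 1984.
- A. Verma, Z. Dai, Y. Shu, and B. K. H. Low. Exploiting correlated auxiliary feedback in parameterized bandits. *NeurIPS*, 2023.
- A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

## A Supplementary material

### A.1 Proofs related to auxiliary feedback

We use the following known results.

**Fact 1** (Gaussian least squares; see Breiman and Freedman, 1983). Regress $e$ on $q$ signals using $n>q$ IID samples from $P$. The residual sum of squares has law $v_q\chi^2_{n-q}$. The conditional prediction variance has the law of $v_q(1+\chi^2_q/\chi^2_{n-q+1})$, with independent chi-squared variables.

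**Fact 2** (Laurent and Massart, 2000; Davidson and Szarek, 2001). For $s>0$, we have $\mathbb P(|\chi^2_m-m|>2\sqrt{ms}+2s)\le2e^{-s}$. For $n\le q$, the smallest singular value of an $n\times q$ standard Gaussian matrix is at least $\sqrt q-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$.

**Fact 3** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $X_j$ be predictable vectors and $\xi_j$ adapted, conditionally 1-sub-Gaussian variables. Let $G_n=\lambda I+\sum_{j\le n}X_jX_j^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $n$, the vector $S=\sum_{j\le n}\xi_jX_j$ satisfies
$$
S^\top G_n^{-1}S\le2\log(1/\delta)+\log\det(G_n/\lambda).
$$

**Fact 4** (Lattimore and Szepesvári, 2020, Theorem 7.1). With $\sigma$-sub-Gaussian noise, UCB tuned to a horizon $n\ge2$ has expected regret at most $C\log n$. Ties between actions are allowed.

**Proof of Lemma 1.** Apply Fact 2 with $s=2^{k/2}$ to the three chi-squared variables in Fact 1. Each deviation is $O(2^{3k/4})=o(n_k/k^2)$. Since $q_k\le n_k/k^2$, both $\tau_k$ and $\mathrm{RSS}_k/(n_k-q_k)$ equal $v_{q_k}(1+O(k^{-2}))$, with universal constants. This gives (1) for large $k$. The constant $C$ covers the remaining $k$. ∎

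Let $E_k$ be the event that (1) holds at every index in $[k^{1/6},k]$. Lemma 1 gives
$$
\mathbb P(E_k^c)\le Ck\exp(-2^{k^{1/6}/2})\le C4^{-k}.
$$

**Lemma 2.** *For either algorithm, any $f\in\mathcal F$ and any $\delta\in(0,1)$, with probability at least $1-\delta-C4^{-k}$, the event $E_k$ holds and all tests in epoch $k$ satisfy*
$$
\|\hat f-f\|_W^2\le2(1+1/k)\log(1/\delta)+C\log k .
$$

*Proof.* Condition on all the differences $(y_j',u_j')$, past and future, and suppose $E_k$ holds. All coefficients and variance bounds are now fixed. The averages $(\bar e_j,\bar u_j)$ remain IID, and we use their filtration.

Let $z_j,\omega_j$ be the values used in epoch $k$, with weight zero for pairs that its tests do not use. Then $X_j=\sqrt{\omega_j}\,\mathbf 1_{a_j}$ is predictable. The variable $\xi_j=\sqrt{\omega_j}(z_j-f(a_j))$ is conditionally centered Gaussian, with variance at most 1 by (1).

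Stage $i$ has at most $i^2$ pairs per action, at most $k$ stages have been run, and each weight is at most $2k^2$. Hence $W(x)\le2k^5$. By (1), every nonzero $W(x)$ is at least $1/(\sigma^2+1)$. Fact 3 with $\lambda=1/(k(\sigma^2+1))$ yields
$$
\frac{\|\hat f-f\|_W^2}{1+1/k}\le\sum_x\frac{W(x)^2(\hat f(x)-f(x))^2}{W(x)+\lambda}\le2\log\frac1\delta+K\log\Big(1+\frac{2k^5}{\lambda}\Big).\qquad∎
$$

### A.2 Proofs related to regret upper bounds

**Lemma 3.** *For all sufficiently large $i$, the inequality $\|\tilde f_i-f\|_\infty\le i^{-1/4}$ implies*
$$
\langle\eta_i,\Delta\rangle\le c+\varepsilon,\qquad D_{\eta_i}^2(f,x^\star)\ge2/(1+\varepsilon).\tag{3}
$$

*Proof.* Add a small multiple of $\mathbf 1$ to a near-minimizer in the definition of $c$. This gives a positive vector $\eta^\circ$ with $D^2_{\eta^\circ}(f,x^\star)>2$ and $\langle\eta^\circ,\Delta\rangle\le c+\varepsilon/2$.

For large $i$, we have $\tilde x_i=x^\star$, and $\eta^\circ$ lies in the box of stage $i$. Every $\eta$ in that box satisfies $\|\tilde f_i-f\|_\eta\le\sqrt K\,i^{-1/8}$. Thus $\eta^\circ$ is feasible for large $i$, and $D_{\eta_i}(f,x^\star)\ge\sqrt2-\sqrt K\,i^{-1/8}$.

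Both gap vectors vanish at $x^\star$, and their ratio is $1+O(i^{-1/4})$ elsewhere. Optimality of $\eta_i$ therefore gives $\langle\eta_i,\Delta\rangle\le(1+O(i^{-1/4}))\langle\eta^\circ,\Delta\rangle$. ∎

**Proof of Theorems 1 and 3.** The first three steps apply to both algorithms.

*Step 1: wrong certificates and consistency.* If $\|\hat f-f\|_W\le r_k$, no suboptimal $x$ is certified, because $f\in\mathcal F_x$. By Lemma 2 with $\delta=2^{-k}k^{-2}$, a wrong certificate in epoch $k$ has probability at most $C2^{-k}k^{-2}$. Certified actions therefore contribute at most $C$ to the total expected regret.

At least $2^k$ rounds precede epoch $k\ge2$. Every such epoch begun by round $T$ thus has $k\le\log_2T$ and $q_k\le T$. Exploration takes $O(\log^3T)$ rounds, and the UCB runs cost $O(\log^2T)$ by Fact 4. These bounds allow ties and are uniform in $P$, which proves consistency.

*Step 2: the last bad index.* Call an index $i\ge2$ *bad* if any of the following occurs:

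- Stage $i-1$ is run and $\|\tilde f_i-f\|_\infty>i^{-1/4}$.
- The event $E_i$ fails.
- Some test in epoch $i$ has $\|\hat f-f\|_W^2>\sqrt i$.

Stage $i-1$ has at least $(i-1)^{3/4}$ pairs per action, with counts fixed at its start. So the first event has probability at most $2K\exp(-(i-1)^{3/4}i^{-1/2}/\sigma^2)$. Together with Lemma 2 for $\delta=i^{-6}$, this shows that $i$ is bad with probability at most $Ci^{-6}$.

Let $J$ be the maximum of all bad indices and a sufficiently large constant. Then $\mathbb E[J^3]\le C$. Every stage $i>J$ that is run satisfies (3). Every epoch $k>J$ has $\nu_k\le(1+\varepsilon)v_{q_k}+k^{-2}$. Since $\log q_k\sim k\log2$, a failed test in such an epoch implies
$$
D_W^2(f,x^\star)\le(r_k+k^{1/4})^2\le2(1+\varepsilon)\log q_k.\tag{4}
$$

Let $k_i\ge i$ be the epoch of stage $i$, and let $N$ be the number of stages begun by round $T$. By (3), the exploration regret is at most
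$$
(c+\varepsilon)N^2+C(N+J^3).\tag{5}
$$

*Step 3: the fallback.* UCB is used in epoch $k$ only if the test fails after $k$ stages. Suppose $k\ge2J$. The stages in $(k/2,k]$ then satisfy (3), and they enter that test with weights at least $1/(\sigma^2+1)$. Superadditivity gives $D_W^2(f,x^\star)\ge k^2/(4(\sigma^2+1))$, which contradicts (4).

So UCB is used in epoch $k$ with probability at most $\mathbb P(J>k/2)\le Ck^{-3}$. Its expected regret given the past is at most $Ck$. The total contribution is at most $C$.

*Step 4: the number of stages of REVISE-AF.* Suppose $N>J+1$. Stage $N$ was triggered by a failed test in epoch $k=k_N$, at which $W\ge(2/\nu_k)\sum_{J<i<N}i\eta_i$. By superadditivity, (3) and (4),
$$
\sum_{J<i<N}2i\le(1+\varepsilon)^2\nu_k\log q_k\le(1+\varepsilon)^3(\Lambda_T+1).
$$
The left side is $N(N-1)-J(J+1)$. Hence, whether or not $N>J+1$,
$$
N^2\le(1+\varepsilon)^3(\Lambda_T+1)+N+2J^2.
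$$
Absorb the terms linear in $N$, here and in (5), using $aN\le\varepsilon N^2+a^2/\varepsilon$. Taking expectations and rescaling $\varepsilon$ proves Theorem 1.

*Step 5: the number of stages of FREEZE-AF.* Define the nonincreasing function $\varphi(s)=v_{\lceil \exp s\rceil}+\min(1,s^{-2})$. It satisfies
$$
\int_0^{\log T}\varphi(s)\,ds\le\sum_{q=2}^Tv_q\log\frac q{q-1}+2\le A_T+2 .
$$
Suppose $N>J+1$. Put $S_J=0$ and, for $J<i\le N$,
$$
\varphi_i=\varphi(\log q_{k_i}),\qquad S_i=\sum_{J<l\le i}2l/\varphi_l .
$$
The sequence $\varphi_i$ is nonincreasing. Also $\varphi_i\ge k_i^{-2}$ and $\nu_{k_i}\le(1+\varepsilon)\varphi_i$.

For $J<i<N$, consider the failed test that triggered stage $i+1$ in epoch $k=k_{i+1}$. Any ignored stage $l$ has $l\le k_l<k^{1/6}$, so the ignored stages contribute at most $2k^{2/3}$ to $S_i$. Applying (3) and (4) to the other stages gives
$$
S_i\le(1+\varepsilon)^3\log q_k+2k^{2/3}\le(1+\varepsilon)^4\log q_{k_{i+1}}.
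$$
Set $s_i=S_i/(1+\varepsilon)^4$. Then $s_i\le\log T$, and $\varphi\ge\varphi_{i+1}$ on $[s_{i-1},s_i]$. Integrating over these intervals,
$$
\sum_{J<i<N}2i\,\frac{\varphi_{i+1}}{\varphi_i}\le(1+\varepsilon)^4(A_T+2).
$$
All $\varphi_i$ lie in $[(\log T)^{-2},\sigma^2+1]$. So at most $C\log\log T$ indices have $\varphi_{i+1}/\varphi_i<1/(1+\varepsilon)$. Bounding $2i$ by $2N$ at those indices yields
$$
N^2\le(1+\varepsilon)^5(A_T+2)+CN\log\log T+2J^2 .
$$
This also holds when $N\le J+1$. Concluding as in Step 4 proves Theorem 3. ∎

### A.3 Proofs related to regret lower bounds

We may assume $0<\varepsilon<c$, since the bounds are otherwise trivial. Let
$$
\mathcal F^0=\{h\in\mathcal F_{x^\star}:h(x^\star)=f(x^\star)\}.
$$

**Lemma 4.** *There is a finite nonempty set $H\subset\mathcal F^0$ such that every $\eta\ge0$ with $\|f-h\|_\eta^2\ge2$ for all $h\in H$ satisfies $\langle\eta,\Delta\rangle\ge c-\varepsilon/2$.*

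*Proof.* Suppose no finite subset of $\mathcal F^0$ has this property. The constraints do not involve $\eta(x^\star)$, and the set
$$
\{\eta\ge0:\eta(x^\star)=0,\ \langle\eta,\Delta\rangle\le c-\varepsilon/2\}
$$
is compact. It therefore contains an $\eta$ with $\|f-h\|_\eta^2\ge2$ for all $h\in\mathcal F^0$.

Choose $\gamma>0$ so small that $\eta^M=(1+\gamma)\eta+\gamma\mathbf 1+M\mathbf 1_{x^\star}$ has cost less than $c$ for every $M\ge0$. By the definition of $c$, some $h_M\in\mathcal F_{x^\star}$ has $\|f-h_M\|^2_{\eta^M}<2$.

The $h_M$ are bounded. A limit point $h$ as $M\to\infty$ satisfies $h(x^\star)=f(x^\star)$ and $\|f-h\|_\eta^2\le2/(1+\gamma)$. It also has $h(x)\ge h(x^\star)$ for some $x\ne x^\star$. Then $f+(1+\gamma)^{1/4}(h-f)$ belongs to $\mathcal F^0$ and violates its constraint, a contradiction.

Finally, taking $\eta=0$ shows that $H$ cannot be empty. ∎

Draw $P$ from a distribution over noise laws. Consider the array of noise variables from rounds $1,\dots,n$ on which the policy may depend. We say that it *hides variances* $\sigma_1^2,\dots,\sigma_n^2\in(0,\sigma^2]$ if it is within total variation distance $1/n$ of an array $(e,u)$ of the form
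$$
e_t=m_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma_t^2),\tag{6}
$$
where the $\xi_t$ are independent of one another and of the whole array $(m,u)$.

**Lemma 5.** *For a consistent policy, there is $\kappa>0$, with the same dependence as $C$, such that whenever the array hides these variances,*
$$
\mathbb P\Big(\sum_{t\le n}\Delta(x_t)/\sigma_t^2<(c-\varepsilon)\log n\Big)\le Cn^{-\kappa}.
$$

*Proof.* Assume $n\ge2$. Run the policy on the array (6), which changes probabilities by at most $1/n$. Write $\mathbb P_h$ for the joint law of $(m,u)$, the actions and the rewards under reward function $h$.

Choose $\gamma\in(0,1)$ with $(1-\gamma)(c-\varepsilon/2)\ge c-\varepsilon$, and fix $h\in H$. Let $B$ be the event that $x^\star$ is played at least $n/2$ times. Consistency and Markov's inequality give
$$
\mathbb P_f(B^c)+\mathbb P_h(B)\le Cn^{-1+\gamma/4}.
$$
Under $\mathbb P_f$, the log-likelihood ratio of $\mathbb P_f$ to $\mathbb P_h$ is $L_n=V+M$, where
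$$
V=\sum_{t\le n}\frac{(f-h)(x_t)^2}{2\sigma_t^2},\qquad M=\sum_{t\le n}\frac{(f-h)(x_t)\,\xi_t}{\sigma_t^2}.
$$
We have $\mathbb E_f\exp(\lambda M-\lambda^2V)=1$ for every $\lambda$. Taking $\lambda=\gamma/4$ gives
$$
\mathbb P_f\big(V\le\log n,\ M>\tfrac\gamma2\log n\big)\le n^{-\gamma^2/16}.
$$
A change of measure gives
$$
\mathbb P_f\big(B,\ L_n\le(1-\tfrac\gamma2)\log n\big)\le n^{1-\gamma/2}\,\mathbb P_h(B)\le Cn^{-\gamma/4}.
$$
Thus, with probability at least $1-Cn^{-\gamma^2/16}$, we have $V>(1-\gamma)\log n$ for every $h\in H$. On this event, apply Lemma 4 to
$$
\eta(x)=\frac1{(1-\gamma)\log n}\sum_{t\le n:\,x_t=x}\sigma_t^{-2}.\qquad∎
$$

**Proof of Theorem 2, parts 1 and 2.** Draw independent standard normal variables $\gamma_{ij}$, $1\le j<i\le Q$, once and for all. Given them, define the noise law from independent standard normal $\zeta_{t,i}$ by
$$
e_t=\sqrt{v_\infty}\,\zeta_{t,0}+\sum_{i=1}^Q\sqrt{v_{i-1}-v_i}\,\zeta_{t,i},\qquad
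u_{t,i}=\zeta_{t,i}+\sum_{j=1}^{i-1}i^{7(i-j)}\gamma_{ij}\zeta_{t,j},
$$
where $v_\infty=\lim_q v_q$. The first $q$ signals span the same space as $\zeta_{t,1},\dots,\zeta_{t,q}$. So the profile is exactly $v$ for every draw.

We claim that if $v_n>0$, the first $n$ rounds hide the variances $v_n,\dots,v_n$. Put
$$
m_t=\sum_{i=1}^{\min(n,Q)}\sqrt{v_{i-1}-v_i}\,\zeta_{t,i},\qquad \xi_t=e_t-m_t .
$$
If $Q\le n$, then (6) holds exactly.

Otherwise, let $\zeta_i,u_i\in\mathbb R^n$ denote the columns over rounds $1,\dots,n$, and let $Z=[\zeta_1,\dots,\zeta_n]$. For $i>n$, write $u_i=u_i^\circ+b_i$, where
$$
u_i^\circ=\sum_{j=1}^ni^{7(i-j)}\gamma_{ij}\zeta_j,\qquad b_i=\zeta_i+\sum_{n<j<i}i^{7(i-j)}\gamma_{ij}\zeta_j .
$$
Replacing $u_i$ by $u_i^\circ$ for all $i>n$ produces an array of the form (6). It remains to bound the total variation cost of this replacement.

Condition on all the $\zeta$'s and on all $\gamma_{ij}$ except those with $j\le n<i$. The $b_i$ are then fixed. The $u_i^\circ$ are independent centered Gaussian vectors with covariance at least $i^{14(i-n)}ZZ^\top$. By Pinsker's inequality, shifting $u_i^\circ$ by $b_i$ costs at most
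$$
\tfrac12\, i^{-7(i-n)}\|Z^{-1}\|\,\|b_i\| .
$$
These costs add over $i$, and a second-moment bound gives $\mathbb E\|b_i\|\le i\cdot i^{7(i-n-1)}$.

The norm of a row of $Z^{-1}$ is the reciprocal of the distance from one column of $Z$ to the span of the others. It therefore has law $1/|\mathcal N(0,1)|$. A union bound over rows gives $\mathbb P(\|Z^{-1}\|>2n^{5/2})\le1/(2n)$. The total variation distance is thus at most
$$
\frac1{2n}+n^{5/2}\sum_{i>n}i^{-6}\le\frac1n ,
$$
which proves the claim.

Lemma 5 now gives, under the joint law of the draw and the play,
$$
\mathbb P\big(\mathfrak R_n<(c-\varepsilon)v_n\log n\big)\le Cn^{-\kappa}.\tag{7}
$$
This also holds trivially when $v_n=0$. Since $n^{-\kappa}\log n$ is bounded, for each $n\le T$ we obtain
$$
\mathbb E[\mathfrak R_T]\ge\mathbb E[\mathfrak R_n]\ge(c-\varepsilon)v_n\log n-C .
$$
Maximizing over $n$ and choosing a draw whose expected regret is at least the average proves part 1.

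For part 2, apply the Borel–Cantelli lemma to (7) along $n=2^k$. If $n\le q<2n$, then $v_q\log q\le v_n\log n+\sigma^2\log2$. Since regret is nondecreasing, almost surely $\mathfrak R_T\ge(c-\varepsilon)\Lambda_T-O(1)$. Let $\varepsilon\to0$ along a sequence. By Fubini's theorem, almost every draw satisfies part 2. ∎

**Proof of Theorem 2, part 3.** Let $q\le T$ attain $\Lambda_T$. We may assume that $v_q>0$ and that $q$ exceeds a large constant. If $q>Q$, take $e_t\sim\mathcal N(0,v_Q)$ independent of the signals, and apply Lemma 5 with $n=q$.

Otherwise, fix a small $\gamma>0$. Draw $\beta\sim\mathcal N(0,(1-\gamma)v_qI_q/q)$ conditioned on $\|\beta\|^2\le v_q$, and set $e_t=\sum_{i\le q}\beta_iu_{t,i}$. The resulting profile is at most $v_q$ before index $q$ and zero from then on. Hence it is at most $v$.

Let $n=\lfloor\gamma^2q/4\rfloor$, and let $U$ be the $n\times q$ matrix of signals. By Fact 2, removing the conditioning on $\beta$ has a total variation cost exponentially small in $q$. Also $UU^\top\succeq(1-\gamma)^2qI$ except with exponentially small probability.

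Given such a $U$, the vector $U\beta$ with unconditioned $\beta$ is Gaussian with covariance at least $(1-\gamma)^3v_qI$. It can therefore be decomposed as in (6) with $\sigma_t^2=(1-\gamma)^3v_q$. For the exceptional $U$, take $m=0$ in the comparison array. So the array hides these variances, and Lemma 5 gives
$$
\mathbb E[\mathfrak R_T]\ge(c-\varepsilon)(1-\gamma)^3v_q\log n-C .
$$
Since $\log n\ge\log q-C$, choosing $\gamma$ small and rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 4.** Fix $P$ and put $m_t=\mathbb E[e_t\mid u_{t,i},\,i\le t]$. The array available to the policy satisfies (6) exactly, with $\sigma_t^2=v_t$.

We may assume $v_T>0$. Otherwise, replace $T$ by the last index with positive variance, which leaves $A_T$ unchanged; if there is none, the bound is trivial. Let $F_n=\mathbb E\sum_{t\le n}\Delta(x_t)/v_t$. Lemma 5 gives $F_n\ge(c-\varepsilon)\sum_{t\le n}1/t-C$ for all $n\le T$. Summation by parts yields
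$$
\mathbb E[\mathfrak R_T]=\sum_{n<T}(v_n-v_{n+1})F_n+v_TF_T\ge(c-\varepsilon)A_T-Cv_1 .
$$

Now suppose that $c>0$, all $v_q$ are positive, and the expected regret is bounded. Then, for some $t_0$, the event $G=\{x_t=x^\star\text{ for all }t>t_0\}$ has positive probability. Take $h\in\mathcal F^0$, which exists by Lemma 4. Playing $x^\star$ does not change the likelihood ratio between $f$ and $h$. Hence, for every $n>t_0$,
$$
\mathbb P_h(x_t=x^\star\text{ for }t_0<t\le n)\ge\mathbb E_f\big[\mathbf 1_G\exp(-L_{t_0})\big]>0 .
$$
The right side does not depend on $n$, and $x^\star$ is suboptimal under $h$. The policy therefore has linear regret under $h$, contradicting consistency. ∎
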